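\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand\jw{j\omega}
\newcommand\lt{\mathcal{L}_2}
\newcommand\lte{\mathcal{L}_{2e}}
\newcommand\hinf{\mathcal{H}_\infty}
\newcommand\rhinf{\mathcal{RH}_\infty}
\newcommand\ccp{\bar{\mathbb{C}}_+}
\newcommand\sysp{\boldsymbol{P}}
\newcommand\sysc{\boldsymbol{C}}
\newcommand\sysi{\boldsymbol{I}}
\newcommand\sysd{\boldsymbol{\Delta}}
\newcommand\gof{\sysp\,\#\,\sysc}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\cls{\mathcal{P}_{n,m}(\alpha)}
\DeclareMathOperator{\rep}{Re}
\DeclareMathOperator{\imp}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arcsec}{arcsec}

\title{A Sharp Bound on the Singular Angle\\ of Finite-Order Linear Systems}
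\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far the singular angle $\theta$ of a stable rational system can exceed its frequency-domain version $\theta_\infty$. If the system has order $n\geq1$ and $\theta_\infty<\pi/2$, then $\sec\theta\leq T_n(\sec\theta_\infty)$, where $T_n$ is the Chebyshev polynomial. For scalar systems the bound is best possible at every order and every acute angle. For systems with $m$ inputs and $m$ outputs, the best constant that can take the place of $n$ lies between $1+\lceil (n-1)/m\rceil$ and $2+(n-1)/m$. Along the way we prove a sharp gain--phase inequality: if a stable system of order $n$ has all its phases in $[-\alpha,\alpha]$, with $\alpha<\pi/2$, then the modulus of its determinant varies over frequency by a factor of at most $[(1+\sin\alpha)/(1-\sin\alpha)]^n$. For scalar plants of bounded order with an acute phase bound, we obtain the exact threshold in the small angle theorem when the feedback system may be time-varying.
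\end{abstract}

\section{Introduction}

A convenient place to begin is the lead compensator $f(s)=(\kappa s+1)/(s+1)$ with $\kappa>1$. Its gain rises from $1$ to $\kappa$, and its largest phase $\alpha$ is tied to that rise by the textbook formula \cite{Astrom}
\begin{equation}\label{eq:lead}
\kappa=\frac{1+\sin\alpha}{1-\sin\alpha}.
\end{equation}
A cascade of $n$ such sections at widely separated frequencies raises the gain by $\kappa^n$ with hardly any additional phase. Can complex poles, or coupling between channels, do better with the same number of states? We show that they cannot, and we use the reason to measure a gap in the angle-based theory of feedback stability.

Relations between gain and phase go back to Bode \cite{Bode}, and multivariable integral relations are given in \cite{JChen}. In these relations a bound on the phase limits how fast the gain can change, but not how much it can change in total. Anderson and Green \cite{Anderson} brought in the McMillan degree and derived degree-dependent bounds for the Hilbert transform and for gain/phase errors of rational functions. More recently, the sectorial phases \cite{WChen19,WChen24} and the segmental phase \cite{Cyclic} have supplied multi-input multi-output (MIMO) linear time-invariant (LTI) systems with phase responses and small phase theorems.

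For nonlinear systems, Chen, Zhao and Khong \cite{CZK} adapted a matrix notion of Wielandt \cite{Wielandt}. They defined the \emph{singular angle} $\theta(\sysp)$ as the supremum of the angle between an $\lt$ input and its output. Their small angle theorem guarantees stability of a well-posed loop of two stable systems when
\begin{equation}\label{eq:sat}
\theta(\sysp)+\theta(\sysc)<\pi.
\end{equation}
An LTI system also has an \emph{$\hinf$ singular angle} $\theta_\infty(P)$, which is computed one frequency at a time. For a single-input single-output (SISO) system it is the largest absolute phase on the Bode diagram. It is shown in \cite[Sec.~5]{CZK} that $\theta_\infty(P)\leq\theta(\sysp)$, with equality for SISO systems when $\theta_\infty(P)>\pi/2$. For acute angles, a third-order example in \cite{CZK} has $\theta_\infty(P)\approx45.5^\circ$ and $\theta(\sysp)>47.9^\circ$. For a given system, $\theta(\sysp)$ can be read from the scaled relative graph \cite{Chaffey,Pates}, and angle conditions are known to be necessary for robust nonsingularity at the matrix level \cite{Zhang}. To our knowledge, however, the largest possible gap at a given order has not been determined. This gap is what a designer must allow for when a phase bound is used in \eqref{eq:sat}.

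The main result of this paper is that a stable system of order $n\geq1$ with $\theta_\infty(P)<\pi/2$ satisfies
\begin{equation}\label{eq:main}
\sec\theta(\sysp)\leq T_n\big(\sec\theta_\infty(P)\big),
\end{equation}
and that for SISO systems no smaller bound holds, at any order or any acute angle. Equivalently, $\arcosh\sec\theta(\sysp)$ is at most $n$ times $\arcosh\sec\theta_\infty(P)$. For $m\times m$ systems the worst factor is about $n/m$. We locate it to within one for all $n$ and $m$, and exactly in two infinite families of cases. We then show that the whole gap can be exploited by a linear periodically time-varying feedback system. Hence, for SISO plants of order at most $n$ with phase at most $\alpha<\pi/2$, the threshold on $\theta(\sysc)$ for robust stability is exactly $\pi-\arcsec T_n(\sec\alpha)$.

The proofs rest on one observation. A phase bound consists of two passivity constraints, and their two storage matrices can be diagonalized together. In these coordinates every state may be given its own frequency without violating the phase bound. Changing the frequencies one at a time joins any two values of the transfer matrix by a chain of $n$ disks, and \eqref{eq:lead} limits the change of gain across each disk.

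Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:gp} constructs the chain and derives the gain--phase inequality. Section~\ref{sec:angle} bounds the singular angle, and Section~\ref{sec:fb} treats feedback stability. Section~\ref{sec:rel} draws consequences for passivity indices and the Hilbert transform. Section~\ref{sec:ex} gives an example and Section~\ref{sec:con} concludes.

\section{Notation and Preliminaries}\label{sec:pre}

Let $\ccp$ be the closed right half-plane and $\rhinf^{m\times m}$ the set of proper real rational $m\times m$ matrices without poles in $\ccp$. The \emph{order} of $P\in\rhinf^{m\times m}$ is its McMillan degree, and $\sysp$ is the associated convolution operator. We write $\lt$ for the square-integrable $\mathbb{R}^m$-valued signals on $[0,\infty)$ and $\lte$ for the locally square-integrable ones. A system is a causal operator on $\lte$ that maps $0$ to $0$. It is \emph{stable} if its $\lt$-gain is finite.

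We give $\mathbb{C}^m$ the real inner product $\ip{x}{y}=\rep x^*y$. In any real inner product space, the angle $\theta(u,y)\in[0,\pi]$ between nonzero vectors is defined by $\cos\theta(u,y)=\ip{u}{y}/(|u||y|)$. Following \cite{CZK}, for a stable system $\sysc$, a matrix $M$ and $P\in\rhinf^{m\times m}$ put
\[
\theta(\sysc)\coloneqq\sup_{u\in\lt,\ \sysc u\neq0}\theta(u,\sysc u),\qquad
\theta(M)\coloneqq\sup_{x\in\mathbb{C}^m,\ Mx\neq0}\theta(x,Mx),\qquad
\theta_\infty(P)\coloneqq\sup_{\omega\in[0,\infty]}\theta(P(\jw)),
\]
where $\theta(0)\coloneqq0$.

The feedback system $\gof$ is given by $u_1=e_1-\sysc u_2$ and $u_2=e_2+\sysp u_1$. It is \emph{well-posed} if these equations determine $(u_1,u_2)$ uniquely and causally from $(e_1,e_2)$ in $\lte$. We call $\gof|_{e_2=0}$ \emph{stable} if the map $e_1\mapsto(u_1,u_2)$ has finite $\lt$-gain when $e_2=0$. Two facts about stable systems are taken from \cite[Secs.~3 and~4]{CZK}. First,
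\begin{equation}\label{eq:cascade}
\theta(\sysc_2\sysc_1)\leq\theta(\sysc_1)+\theta(\sysc_2).
\end{equation}
Second, a well-posed $\gof|_{e_2=0}$ is stable if \eqref{eq:sat} holds.

Throughout, $\alpha\in(0,\pi/2)$ and $S_\alpha\coloneqq\{z\in\mathbb{C}:\rep z\geq|z|\cos\alpha\}$. A closed disk with center $z_0$ lies in $S_\alpha$ if and only if its radius is at most
\begin{equation}\label{eq:dist}
\rep z_0\,\sin\alpha-|\imp z_0|\cos\alpha.
\end{equation}
A matrix $M$ is \emph{$\alpha$-sectorial} if $x^*Mx\in S_\alpha$ for all $x$. In the language of \cite{WChen24}, its phases lie in $[-\alpha,\alpha]$. It is \emph{strictly} $\alpha$-sectorial if $x^*Mx$ is an interior point of $S_\alpha$ for all $x\neq0$, in which case $M$ is nonsingular. Both properties, like $\theta(M)$, are invariant under complex conjugation. Hypotheses on $P(\jw)$ for $\omega\in[0,\infty]$ therefore extend to negative frequencies.

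Acute angles will be measured on the increasing scale
\[
\ell(\psi)\coloneqq\arcosh\sec\psi,\qquad\psi\in[0,\pi/2).
\]
We always write $r\coloneqq\ell(\alpha)$, so that
\[
\cosh r=\sec\alpha,\qquad\tanh r=\sin\alpha,\qquad e^{2r}=\frac{1+\sin\alpha}{1-\sin\alpha}.
\]
The Chebyshev polynomial $T_n$ satisfies $T_n(\cosh r)=\cosh nr$.

Finally, we use the strict Kalman--Yakubovich--Popov (KYP) lemma for complex data; see, e.g., \cite{Iwasaki}. Let $G(s)=D+C(sI-A)^{-1}B$ with $A$ Hurwitz, and suppose that $G(\jw)+G(\jw)^*$ is positive definite for all $\omega\in\mathbb{R}\cup\{\infty\}$. Then there is a Hermitian $X$ such that
\[
\rep\big[x^*X(Ax+Bu)\big]<\rep\big[u^*(Cx+Du)\big]\quad\text{for all }(x,u)\neq0.
\]
Taking $u=0$ shows, by Lyapunov's theorem, that $X$ is positive definite.

\section{A Gain--Phase Inequality for Finite-Order Systems}\label{sec:gp}

This section extends \eqref{eq:lead} to all stable sectorial systems. We first break the passage between two frequencies into $n$ first-order steps and then estimate each step.

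\subsection{A Chain of Disks}

A \emph{rank-one disk} with center $M$ is a set $\{M+\zeta pq^*:|\zeta|\leq1\}$ with $p,q\in\mathbb{C}^m$. For $m=1$ it is a closed disk or a point.

\begin{lem}\label{lem:chain}
Let $P\in\rhinf^{m\times m}$ have order $n\geq1$, and let $P(\jw)$ be strictly $\alpha$-sectorial for all $\omega\in[0,\infty]$. For any $s,s'\in\ccp$ there are matrices $M_0=P(s),M_1,\ldots,M_n=P(s')$ and rank-one disks $\mathcal{D}_1,\ldots,\mathcal{D}_n$ such that $M_{k-1},M_k\in\mathcal{D}_k$. Each $\mathcal{D}_k$ consists of $\alpha$-sectorial matrices and has a nonsingular center.
\end{lem}

\begin{proof}
Let $(A,B,C,D)$ be a minimal realization and put $c_\pm\coloneqq\sin\alpha\pm j\cos\alpha$. The interior of $S_\alpha$ is described by $\rep(c_+z)>0$ and $\rep(c_-z)>0$. The KYP lemma, applied to $c_+P$ and to $c_-P$, gives positive definite $X_+$ and $X_-$ with
\begin{equation}\label{eq:kyp}
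\rep\big[x^*X_\pm(Ax+Bu)\big]<\rep\big[c_\pm u^*(Cx+Du)\big]\quad\text{for all }(x,u)\neq0.
\end{equation}
Two positive definite matrices are simultaneously diagonalizable by a congruence. After a complex change of state coordinates, we may thus assume that both $X_+$ and $X_-$ are diagonal.

Let $Z$ be a diagonal matrix with diagonal entries in $\ccp$. If $Zx=Ax+Bu$, then the left-hand side of \eqref{eq:kyp} equals $\rep(x^*X_\pm Zx)$, which is nonnegative. For $u=0$ this forces $x=0$, so $Z-A$ is invertible. For $u\neq0$ it shows that
\[
F(Z)\coloneqq D+C(Z-A)^{-1}B
\]
is strictly $\alpha$-sectorial. Set $M_k\coloneqq F(\diag(s'I_k,sI_{n-k}))$.

Fix $k$ and let $\mathsf{e}$ be the $k$-th unit vector. Put $Z_0\coloneqq\diag(s'I_{k-1},0,sI_{n-k})$, $Q\coloneqq(Z_0-A)^{-1}$ and $\rho\coloneqq\mathsf{e}^*Q\mathsf{e}$. Inequality \eqref{eq:kyp} with $x=Q\mathsf{e}$ and $u=0$ yields
\[
0<\rep\big[x^*X_+(Z_0-A)x\big]=(X_+)_{kk}\rep\rho,
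\]
so $\rep\rho>0$. For $z\in\ccp$, the Sherman--Morrison formula gives
\[
F(Z_0+z\mathsf{e}\mathsf{e}^*)=F(Z_0)-\frac{z}{1+\rho z}\,CQ\mathsf{e}\,\mathsf{e}^*QB
=F(Z_0)-\frac{1+\zeta}{2\rep\rho}\,CQ\mathsf{e}\,\mathsf{e}^*QB,
\qquad\zeta\coloneqq\frac{\bar\rho z-1}{\rho z+1}.
\]
As $z$ ranges over $\ccp$, the number $\zeta$ ranges over the closed unit disk with one boundary point removed. The closure of this family of matrices is therefore a rank-one disk $\mathcal{D}_k$ of $\alpha$-sectorial matrices. It contains $M_{k-1}$ and $M_k$, which correspond to $z=s$ and $z=s'$. Its center corresponds to $z=1/\bar\rho$, so it is strictly $\alpha$-sectorial and hence nonsingular.
\end{proof}

The ingredients of this proof have familiar sources. Phase bounds are expressed by KYP inequalities in the sectored real lemma of \cite{WChen19,WChen24}. Two positive definite matrices are diagonalized together in balancing \cite{Moore}, and diagonal scalings play a similar part in the theory of the structured singular value \cite{Packard}. Replacing one variable by $n$ independent ones parallels the Grace--Walsh--Szeg\H{o} theorem for scalar polynomials \cite{Rahman}.

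\subsection{The Gain--Phase Inequality}

All our extremal examples are built from lead sections at geometrically spaced frequencies, as in the filters of \cite{Oustaloup}. For $1<\kappa<e^{2r}$, $\lambda>1$ and an integer $d\geq1$, put
\begin{equation}\label{eq:sections}
f_i(s)\coloneqq\frac{\kappa s+\lambda^i}{s+\lambda^i},\qquad i=1,\ldots,d.
\end{equation}
The Nyquist plot of each $f_i$ is the circle with diameter $[1,\kappa]$, which lies in the interior of $S_\alpha$. Given $\omega\in[0,\infty]$, choose $k\in\{1,\ldots,d\}$ nearest to $\log_\lambda\omega$. Then, uniformly in $\omega$ as $\lambda\to\infty$,
\begin{equation}\label{eq:sep}
f_i(\jw)=\kappa+O(\lambda^{-1/2})\ \text{ for }i<k,\qquad f_i(\jw)=1+O(\lambda^{-1/2})\ \text{ for }i>k.
\end{equation}

\begin{thm}[Gain--phase inequality]\label{thm:gp}
Let $P\in\rhinf^{m\times m}$ have order at most $n$, and let $P(\jw)$ be $\alpha$-sectorial for all $\omega\in[0,\infty]$. Then
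\begin{equation}\label{eq:gp}
|\det P(s')|\leq\left(\frac{1+\sin\alpha}{1-\sin\alpha}\right)^{n}|\det P(s)|\quad\text{for all }s,s'\in\ccp\cup\{\infty\}.
\end{equation}
The constant is best possible for all $n$, $m$ and $\alpha\in(0,\pi/2)$.
\end{thm}

\begin{proof}
Constant systems are trivial, so we may take the order to be exactly $n\geq1$. By continuity we may assume that $s$ and $s'$ are finite. Replacing $P$ by $P+\epsilon I$ and letting $\epsilon\downarrow0$, we may also assume strict sectoriality. Let $\{M+\zeta pq^*\}$ be one of the disks of Lemma~\ref{lem:chain}. Then
\[
\det(M+\zeta pq^*)=(1+\zeta\mu)\det M,\qquad\mu\coloneqq q^*M^{-1}p.
\]
We claim that $|\mu|\leq\sin\alpha$. This is clear if $p=0$. Otherwise put $x\coloneqq M^{-1}p$. We have
\[
x^*(M+\zeta pq^*)x=(1+\zeta\mu)\,x^*Mx.
\]
Here $x^*Mx\neq0$, because the center constructed in Lemma~\ref{lem:chain} is strictly $\alpha$-sectorial. These numbers fill a disk in $S_\alpha$ with center $x^*Mx$ and radius $|\mu||x^*Mx|$, so the claim follows from \eqref{eq:dist}. Hence $|\det M_k|\leq e^{2r}|\det M_{k-1}|$ for each $k$, which proves \eqref{eq:gp}.

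For sharpness take $P=\diag(f_1\cdots f_n,I_{m-1})$. By \eqref{eq:sep}, its first entry at $\jw$ is $\kappa^{k-1}f_k(\jw)+O(\lambda^{-1/2})$, which lies in $S_\alpha$ for all $\omega$ once $\lambda$ is large. Moreover, $\det P(\infty)/\det P(0)=\kappa^n$. Now let $\kappa\uparrow e^{2r}$.
\end{proof}

In particular, a stable SISO filter with phase in $[-\alpha,\alpha]$ that changes its gain by a factor $K>1$ needs at least $(\log K)/(2r)$ states. Any strictly larger number of states suffices.

\section{The Singular Angle of a Finite-Order System}\label{sec:angle}

This section contains the main result. For $n\geq1$, let $\cls$ be the set of nonzero $P\in\rhinf^{m\times m}$ of order at most $n$ with $\theta_\infty(P)\leq\alpha$. We study
\[
\Theta_{n,m}(\alpha)\coloneqq\sup_{P\in\cls}\theta(\sysp)\qquad\text{and}\qquad d_{n,m}(\alpha)\coloneqq\frac{\ell(\Theta_{n,m}(\alpha))}{\ell(\alpha)}.
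\]
The results below show that $\Theta_{n,m}(\alpha)<\pi/2$, so that the second quantity is defined. We first express both singular angles as lengths of intervals, and then treat SISO and MIMO systems in turn.

\subsection{Confining Intervals}

Let $u$ and $y$ belong to a real inner product space. We say that the interval $J=[\gamma-\varrho,\gamma+\varrho]$ \emph{confines} the pair $(u,y)$ if
\begin{equation}\label{eq:conf}
e^{\gamma}|u|^2+e^{-\gamma}|y|^2\leq2\cosh\varrho\,\ip{u}{y}.
\end{equation}
This is the usual conic sector condition with bounds $e^{\gamma-\varrho}$ and $e^{\gamma+\varrho}$, since it can be rewritten as
\begin{equation}\label{eq:ball}
|y-e^\gamma\cosh\varrho\;u|\leq e^\gamma\sinh\varrho\;|u|.
\end{equation}
In particular, for $x\neq0$ and $z\in\mathbb{C}$, the pair $(x,zx)$ is confined by $J$ exactly when $z$ lies in the disk with diameter $[e^{\gamma-\varrho},e^{\gamma+\varrho}]$. If $u$ and $y$ are nonzero, with \emph{log-gain} $g\coloneqq\log(|y|/|u|)$ and angle $\psi\coloneqq\theta(u,y)$, then \eqref{eq:conf} reads
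\begin{equation}\label{eq:cosh}
\cosh(g-\gamma)\leq\cosh\varrho\,\cos\psi.
\end{equation}
The following properties are immediate from \eqref{eq:ball}, the triangle inequality and \eqref{eq:cosh}.
\begin{enumerate}
\item[(C1)] If $J$ confines a pair, then so does every compact interval containing $J$.
\item[(C2)] If $J$ confines $(u,y)\neq(0,0)$, then $u,y\neq0$, $g\in J$, $\psi<\pi/2$ and $\ell(\psi)\leq\varrho$.
\item[(C3)] If $J$ and $J'$ confine a common nonzero pair, then $J\cup J'$ is an interval. It confines every pair that $J$ or $J'$ confines.
\end{enumerate}

The next two lemmas are known in substance. The first is a form of Gustafson's min--max theorem \cite[Ch.~3]{Gustafson}. The second reflects the description of the scaled relative graph of an LTI system as a hyperbolic convex hull \cite{Chaffey,Pates}. The Appendix proves them in the forms needed here.

\begin{lem}\label{lem:minmax}
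Let $V$ be a real subspace of $\mathbb{C}^m\times\mathbb{C}^m$ whose nonzero elements $(u,y)$ satisfy $u\neq0$, $y\neq0$ and $\theta(u,y)\leq\alpha$. Then a single interval of length $2r$ confines every pair in $V$.
\end{lem}

A \emph{response pair} of $P$ at $\omega\in[0,\infty]$ is a pair $(x,P(\jw)x)$ with $0\neq x\in\mathbb{C}^m$. Take response pairs $(x_i,y_i)$ at distinct positive rational frequencies $\omega_i$, $i=1,2$, and weights $w_i\geq0$ with $w_1+w_2=1$. They define the \emph{two-tone pair}
\[
u(t)=\rep\sum_{i=1}^2\sqrt{2w_i}\,x_ie^{j\omega_it},\qquad y(t)=\rep\sum_{i=1}^2\sqrt{2w_i}\,y_ie^{j\omega_it}.
\]
Both signals are periodic, and $y$ is the steady-state response to $u$. With the inner product given by the mean over a common period,
\begin{equation}\label{eq:gram}
|u|^2=\sum w_i|x_i|^2,\qquad|y|^2=\sum w_i|y_i|^2,\qquad\ip{u}{y}=\sum w_i\ip{x_i}{y_i}.
\end{equation}

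\begin{lem}\label{lem:two}
Let $P\in\cls$. Then $\theta(\sysp)<\pi/2$, and with $R\coloneqq\ell(\theta(\sysp))$ the following hold.
\begin{enumerate}
\item[(i)] For each $\omega\in[0,\infty]$, the matrix $P(\jw)$ is $\alpha$-sectorial and nonsingular. The response pairs at $\omega$ are all confined by one interval $J_\omega$ of length $2r$.
\item[(ii)] The least length of an interval that confines all response pairs is $2R$. For such an interval $[\gamma-R,\gamma+R]$ there are two response pairs whose log-gains and angles satisfy
\[
g_1\leq\gamma\leq g_2,\qquad\cosh(g_i-\gamma)=\cosh R\,\cos\psi_i,\quad i=1,2.
\]
\item[(iii)] $\theta(\sysp)$ is the supremum of the angles of two-tone pairs. If every two response pairs at finite frequencies are confined by a common interval of length at most $2\varrho$, then $R\leq\varrho$.
\end{enumerate}
\end{lem}

\subsection{The Singular Angles of SISO Systems}

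\begin{thm}\label{thm:siso}
For all $n\geq1$ and $\alpha\in(0,\pi/2)$, it holds that $d_{n,1}(\alpha)=n$. Equivalently,
\[
\sec\Theta_{n,1}(\alpha)=T_n(\sec\alpha).
\]
\end{thm}

\begin{proof}
Let $P\in\mathcal{P}_{n,1}(\alpha)$. If $P$ is constant, then it is positive and $\theta(\sysp)=0$. Otherwise we may take its order to be $n$. By Lemma~\ref{lem:two}(i), $P(\jw)$ never vanishes. It suffices to prove the upper bound with $\alpha$ replaced by any slightly larger angle, so we may assume that every $P(\jw)$ is strictly $\alpha$-sectorial.

Consider a disk in $S_\alpha$ with center $z_0\neq0$, and put $c\coloneqq\rep z_0+|\imp z_0|\tan\alpha>0$. Then $|z_0-c|=|\imp z_0|\sec\alpha$. By \eqref{eq:dist}, every point $z$ of the disk satisfies
\[
|z-c|\leq\rep z_0\,\sin\alpha+|\imp z_0|(\sec\alpha-\cos\alpha)=c\sin\alpha=c\tanh r.
\]
By \eqref{eq:ball}, all pairs $(x,zx)$ with $z$ in the disk are confined by one interval of length $2r$.

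Lemma~\ref{lem:chain} joins $P(\jw_1)$ to $P(\jw_2)$ by $n$ such disks, for any finite $\omega_1$ and $\omega_2$. Consecutive disks share a point. By (C3), the union of the $n$ corresponding intervals is an interval of length at most $2nr$ that confines the response pairs at both frequencies. Lemma~\ref{lem:two}(iii) now gives $\ell(\theta(\sysp))\leq nr$.

Conversely, $P=f_1\cdots f_n$ belongs to $\mathcal{P}_{n,1}(\alpha)$ for large $\lambda$, as shown in the proof of Theorem~\ref{thm:gp}. Its log-gains at $0$ and $\infty$ are $0$ and $n\log\kappa$. By (C2) and Lemma~\ref{lem:two}(ii), $2\ell(\theta(\sysp))\geq n\log\kappa$. Letting $\kappa\uparrow e^{2r}$ completes the proof.
\end{proof}

\subsection{The Singular Angles of MIMO Systems}

At a fixed order, additional channels reduce the worst gap. A small frequency-wise singular angle keeps the $m$ singular values of $P(\jw)$ close to one another. They must therefore rise together, while Theorem~\ref{thm:gp} limits the rise of their product.

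\begin{thm}\label{thm:mimo}
For all $n\geq1$, $m\geq2$ and $\alpha\in(0,\pi/2)$, it holds that
\begin{equation}\label{eq:mimo}
1+\left\lceil\frac{n-1}{m}\right\rceil\leq d_{n,m}(\alpha)\leq2+\frac{n-1}{m}.
\end{equation}
The first inequality is an equality in each of the following cases:
\begin{enumerate}
\item[(a)] $n\leq m$;
\item[(b)] $m$ divides $n-2$ and $4\tan^2\alpha\leq2m-3$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: the lower bound.} Let $d\coloneqq1+\lceil(n-1)/m\rceil$. With the sections \eqref{eq:sections}, take $P=\diag(f_1,I_{m-1})$ if $n=1$, and otherwise
\[
P=\diag(f_1f_d,\,\kappa I_{m-1})\prod_{i=2}^{d-1}f_i.
\]
In the latter case $d=2+\lfloor(n-2)/m\rfloor$, so the order is at most $2+m(d-2)\leq n$.

Fix $\omega$ and choose $k$ as in \eqref{eq:sep}. For $n\geq2$, up to an error $O(\lambda^{-1/2})$, the matrix $P(\jw)$ equals
\[
\diag(f_1,\kappa I)\ \text{ if }k=1,\qquad\kappa^{k-1}f_kI\ \text{ if }1<k<d,\qquad\kappa^{d-1}\diag(f_d,I)\ \text{ if }k=d,
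\]
where the sections are evaluated at $\jw$. In every case, including $n=1$, all diagonal entries of $P(\jw)$ are within $O(\lambda^{-1/2})$ of the disk with diameter $[\kappa^{k-1},\kappa^k]$. Since $\log\kappa<2r$, for large $\lambda$ the response pairs at each $\omega$ are confined by an interval of length $2r$. By (C2), $P\in\cls$. The first diagonal entry of $P$ equals $1$ at $0$ and $\kappa^d$ at $\infty$. Hence $2\ell(\theta(\sysp))\geq d\log\kappa$ by (C2) and Lemma~\ref{lem:two}(ii). Let $\kappa\uparrow e^{2r}$.

\emph{Step 2: the upper bound.} Let $P\in\cls$ and $R\coloneqq\ell(\theta(\sysp))$. We may assume $R>r$. Multiplying $P$ by a positive constant, we arrange that $\gamma=0$ in Lemma~\ref{lem:two}(ii). Let $\omega_1,\omega_2$ be the frequencies of the two pairs given there. Write $g_1=-\tau_1$ and $g_2=\tau_2$ with $\tau_i\geq0$, and write $J_{\omega_i}=[\gamma_i-r,\gamma_i+r]$. By \eqref{eq:cosh},
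\[
1\leq\cosh(g_i-\gamma_i)\leq\cosh r\cos\psi_i.
\]
We can thus define $a_i\in[0,r]$ by $\cosh a_i=\cosh r\cos\psi_i$, and then $|g_i-\gamma_i|\leq a_i$.

By (C2), all singular values of $P(\jw_i)$ lie in $[e^{\gamma_i-r},e^{\gamma_i+r}]$. In addition, the smallest singular value of $P(\jw_1)$ is at most $e^{-\tau_1}$, and the largest one of $P(\jw_2)$ is at least $e^{\tau_2}$. Therefore
\begin{align*}
\log|\det P(\jw_1)|&\leq-\tau_1+(m-1)(-\tau_1+a_1+r),\\
\log|\det P(\jw_2)|&\geq\tau_2+(m-1)(\tau_2-a_2-r).
\end{align*}
Theorem~\ref{thm:gp} gives
\begin{equation}\label{eq:budget}
\sum_{i=1}^2\big[m\tau_i-(m-1)(a_i+r)\big]\leq2nr.
\end{equation}

Put $K\coloneqq\cosh R/\cosh r>1$ and $h(a)\coloneqq\arcosh(K\cosh a)$. Then $h(r)=R$. Also $h(a_i)=\tau_i$, since $\cosh\tau_i=\cosh R\cos\psi_i$. The derivative
\[
h'(a)=\left(\frac{\cosh^2a-1}{\cosh^2a-K^{-2}}\right)^{1/2}
\]
is increasing for $a\geq0$. It follows that
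\[
\tau_i\geq R-\eta(r-a_i),\qquad\eta\coloneqq h'(r)=\frac{\tanh r}{\tanh R}<1.
\]
The $i$-th term in \eqref{eq:budget} is thus at least $mR-2(m-1)r-(m\eta-m+1)(r-a_i)$. Since $0\leq r-a_i\leq r$, we arrive at
\begin{equation}\label{eq:delta}
R\leq\left(2+\frac{n-2+\delta}{m}\right)r,\qquad\delta\coloneqq\max\{0,\,m\eta-m+1\}<1.
\end{equation}
This proves \eqref{eq:mimo}.

\emph{Step 3: case (a).} We must show that $R\leq r$ if the order of $P$ is at most $1$, and that $R\leq2r$ if it is at most $m$. Constant systems are covered by parts (i) and (ii) of Lemma~\ref{lem:two}. Otherwise let $(A,B,C,D)$ be a minimal realization. For a complex state vector $\xi$, consider the real subspace
\[
V_\xi\coloneqq\big\{(u,\ aC\xi+Du):\ u\in\mathbb{C}^m,\ a,b\in\mathbb{R},\ Bu=jb\xi-aA\xi\big\}.
\]
Each of its elements has the form $(u,P(\jw)u)$, with $\omega=b/a$ if $a\neq0$ and $\omega=\infty$ if $a=0$. By Lemma~\ref{lem:two}(i) and Lemma~\ref{lem:minmax}, an interval $J^\xi$ of length $2r$ confines $V_\xi$.

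Suppose that the order is $1$, and take a response pair $(x,y)$ at a finite frequency $\omega$. Multiplying the pair by a unimodular scalar does not affect \eqref{eq:conf}. We may therefore assume that the scalar $a\coloneqq(\jw-A)^{-1}Bx$ is real. The choice $b=\omega a$ then shows that $(x,y)\in V_1$. Thus $J^1$ confines all these pairs, and $R\leq r$ by Lemma~\ref{lem:two}(iii).

Suppose that the order is at most $m$, and take response pairs $(x_i,y_i)$ at finite frequencies $\omega_i$, $i=1,2$. If $Bx_0=0$ for some $x_0\neq0$, then $(x_0,Dx_0)$ is a response pair at every frequency. By (C3), $J_{\omega_1}\cup J_{\omega_2}$ confines both given pairs. If there is no such $x_0$, then $B$ is square and invertible. Put $\xi\coloneqq(\jw_1I-A)^{-1}Bx_1\neq0$. The subspace $V_\xi$ contains $(x_1,y_1)$, and it also contains the response pair at $\omega_2$ with input $B^{-1}(\jw_2I-A)\xi$. By (C3), $J^\xi\cup J_{\omega_2}$ confines both given pairs. In either case the interval has length at most $4r$, so $R\leq2r$.

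\emph{Step 4: case (b).} The case $n=2$ belongs to (a), so let $n\geq m+2$. Then $d=2+(n-2)/m\geq3$. Suppose that $R>dr$. Since $\tanh r=\sin\alpha$,
\[
\eta<\frac{\tanh r}{\tanh3r}=\frac{1+3\sin^2\alpha}{3+\sin^2\alpha}=1-\frac{2}{3+4\tan^2\alpha}\leq1-\frac1m.
\]
Hence $\delta=0$, and \eqref{eq:delta} gives $R\leq dr$, a contradiction.
\end{proof}

\begin{cor}\label{cor:all}
Inequality \eqref{eq:main} holds for every $m$ and every nonzero $P\in\rhinf^{m\times m}$ of order at most $n$, where $n\geq1$, with $\theta_\infty(P)<\pi/2$.
\end{cor}

\begin{proof}
It suffices to check that $d_{n,m}(\alpha)\leq n$ and then let $\alpha\downarrow\theta_\infty(P)$. For $m=1$ this is Theorem~\ref{thm:siso}. For $m\geq2$ and $n\leq2$ it is Theorem~\ref{thm:mimo}(a). For $m\geq2$ and $n\geq3$ we have $2+(n-1)/m\leq n$.
\end{proof}

\section{A Finite-Order Small Angle Theorem}\label{sec:fb}

When both systems in the loop are LTI, $\hinf$ singular angles may be used in \eqref{eq:sat}; see \cite[Sec.~5]{CZK}. One might hope to use $\theta_\infty(P)$ whenever the plant alone is LTI. This section shows that no part of the gap between $\theta_\infty(P)$ and $\theta(\sysp)$ can be recovered in that way. The construction makes a rotation of signals causal by delaying it, a device known from converse small gain theorems \cite{Megretski,Shamma}.

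\begin{prop}\label{prop:conv}
Let $P\in\cls$ and $\pi-\theta(\sysp)<\beta\leq\pi$. There is a causal stable linear periodically time-varying system $\sysc$ with $\theta(\sysc)<\beta$ such that $\gof$ is well-posed and $\gof|_{e_2=0}$ is not stable.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:two}(iii) there is a two-tone pair $(u,y)$, of period $L$ say, whose angle $\psi$ satisfies $\pi-\beta<\psi<\pi/2$. Let $H$ be the space of square-integrable $\mathbb{R}^m$-valued signals on $[0,L)$. The restrictions of $u$ and $y$ span a plane $E\subset H$. Put $\chi\coloneqq(\pi-\psi)/2\in(0,\pi/2)$. The angle between $y$ and $-u$ is $2\chi$, so we can identify $E$ isometrically with $\mathbb{C}$ in such a way that $-u=(|u|/|y|)e^{2j\chi}y$.

Let $W$ be the real-linear operator on $H$ that acts as multiplication by $je^{j\chi}\sin\chi$ on $E$ and vanishes on $E^\perp$. Then $\|W\|=\sin\chi$, and $I+W$ acts on $E$ as multiplication by $e^{j\chi}\cos\chi$. Cut each $v\in\lte$ into consecutive blocks $v_0,v_1,\ldots\in H$ of length $L$, and define
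\[
(\sysd v)_0\coloneqq0,\qquad(\sysd v)_{i+1}\coloneqq Wv_i,\qquad\sysc\coloneqq k(\sysi+\sysd)^2,\qquad k\coloneqq\frac{|u|}{|y|\cos^2\chi}.
\]
The system $\sysd$ is causal and has gain at most $\sin\chi$, so $\theta(\sysi+\sysd)\leq\chi$. By \eqref{eq:cascade}, $\theta(\sysc)\leq2\chi<\beta$.

Write $\sysc=k\sysi+\sysc_1$. Each block of $\sysc_1v$ depends only on earlier blocks of $v$. The loop equations become
\[
(\sysi+k\sysp)u_1=e_1-ke_2-\sysc_1u_2,\qquad u_2=e_2+\sysp u_1.
\]
The matrix $I+kP(\infty)$ is invertible because $P(\infty)$ is $\alpha$-sectorial. Thus $\sysi+k\sysp$ has a causal inverse on $\lte$, and the equations can be solved uniquely and causally, one block after another. This proves well-posedness.

Now regard $u$ and $y$ as signals on $[0,\infty)$. By construction, $(\sysc y)(t)=-u(t)$ for $t\geq2L$. Also $\sysp u=y+v$ with a transient $v\in\lt$. Therefore
\[
e_1\coloneqq u+\sysc\sysp u=(u+\sysc y)+\sysc v\in\lt.
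\]
With $e_2=0$, the response to this input is $u_1=u\notin\lt$.
\end{proof}

\begin{thm}[Finite-order small angle theorem]\label{thm:sat}
Let $n,m\geq1$, $\alpha\in(0,\pi/2)$ and $\beta\in[0,\pi]$.
\begin{enumerate}
\item[(i)] If $\Theta_{n,m}(\alpha)+\beta<\pi$, then $\gof|_{e_2=0}$ is stable for every $P\in\cls$ and every causal stable $\sysc$ with $\theta(\sysc)\leq\beta$ for which the loop is well-posed.
\item[(ii)] If $\Theta_{n,m}(\alpha)+\beta>\pi$, then one such well-posed loop is not stable, and $\sysc$ may be taken linear and periodically time-varying.
\end{enumerate}
For SISO plants the threshold between the two cases is $\beta=\pi-\arcsec T_n(\sec\alpha)$.
\end{thm}

\begin{proof}
Part (i) follows from the small angle theorem of \cite{CZK}. For (ii), choose $P\in\cls$ with $\theta(\sysp)>\pi-\beta$ and apply Proposition~\ref{prop:conv}. The last statement is Theorem~\ref{thm:siso}.
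\end{proof}

For every fixed $\alpha>0$ and $m$, the threshold tends to $\pi/2$ as $n\to\infty$. Without a bound on the order, an acute phase bound on the plant, however small, therefore does not guarantee stability for any $\beta>\pi/2$.

\section{Relation to the Passivity and the Hilbert Transform}\label{sec:rel}

We record two consequences of the main inequality. The first concerns very strict passivity, that is,
\begin{equation}\label{eq:vsp}
\ip{u}{\sysp u}\geq\nu\|u\|_2^2+\rho\|\sysp u\|_2^2\quad\text{for all }u\in\lt,
\end{equation}
with indices $\nu,\rho>0$. It is shown in \cite[Sec.~6]{CZK} that \eqref{eq:vsp} implies $\cos\theta(\sysp)\geq2\sqrt{\nu\rho}$. In the opposite direction, the order and the $\hinf$ singular angle bound the product of the indices from below.

\begin{cor}
Every $P\in\cls$ satisfies \eqref{eq:vsp} for some $\nu,\rho>0$ with $2\sqrt{\nu\rho}\geq1/T_n(\sec\alpha)$. For $m=1$ this bound is best possible.
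\end{cor}

\begin{proof}
Integrate \eqref{eq:conf} over frequency for the interval of Lemma~\ref{lem:two}(ii). This gives \eqref{eq:vsp} with $\nu=e^\gamma/(2\cosh R)$ and $\rho=e^{-\gamma}/(2\cosh R)$, so that $2\sqrt{\nu\rho}=\cos\theta(\sysp)$. The bound follows from Corollary~\ref{cor:all}. Sharpness follows from Theorem~\ref{thm:siso} and the implication quoted above.
\end{proof}

The second consequence concerns the question studied in \cite{Anderson}: how well does the imaginary part of a stable rational function $G$ of order $n$ control the function itself? Put $\mu\coloneqq\sup_\omega|\imp G(\jw)|$. Since $|G(\jw)-G(-\jw)|\leq2\mu$, every Hankel singular value of $G$ is at most $2\mu$. The distance from $G$ to the constants is at most the sum of these values \cite{Glover}, and hence at most $2n\mu$. The optimal constant is half as large.

\begin{cor}
If $G\in\rhinf^{1\times1}$ has order at most $n$, where $n\geq1$, then
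\[
\min_{c\in\mathbb{R}}\|G-c\|_\infty\leq n\sup_{\omega\in\mathbb{R}}|\imp G(\jw)|.
\]
The factor $n$ is best possible.
\end{cor}

\begin{proof}
For small $\epsilon>0$, the system $P=1+\epsilon G$ has $\theta_\infty(P)\leq\epsilon\mu+O(\epsilon^2)$. By Corollary~\ref{cor:all}, the interval $[\gamma-R,\gamma+R]$ of Lemma~\ref{lem:two}(ii) has $R\leq n\epsilon\mu+O(\epsilon^2)$. It contains $\log|P(0)|$, so $\gamma=O(\epsilon)$. By \eqref{eq:ball},
\[
\|1+\epsilon G-e^\gamma\cosh R\|_\infty\leq e^\gamma\sinh R\leq n\epsilon\mu+O(\epsilon^2).
\]
Divide by $\epsilon$ and let $\epsilon\downarrow0$.

For sharpness take $G(s)=\sum_{i=1}^n(s-\lambda^i)/(s+\lambda^i)$. Then $G(0)=-n$ and $G(\infty)=n$. Every term has modulus one on the imaginary axis, and at each frequency all terms but at most one have imaginary part $O(\lambda^{-1/2})$. Thus $\mu\leq1+O(\lambda^{-1/2})$.
\end{proof}

\section{A Numerical Example}\label{sec:ex}

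Let $\alpha=30^\circ$, so that $e^{2r}=3$. Theorem~\ref{thm:siso} gives $\sin\Theta_{n,1}(\alpha)=(3^n-1)/(3^n+1)$. Table~\ref{tab} lists the resulting thresholds. By Theorem~\ref{thm:mimo}(b), the columns $n=2,3,4,5$ are also exact for $3\times3$ systems of orders $2,5,8,11$, respectively.

\begin{table}[htb]
\centering
\begin{tabular}{lcccccc}
\toprule
Order $n$ & $1$ & $2$ & $3$ & $4$ & $5$ & $\to\infty$\\
\midrule
Worst singular angle & $30^\circ$ & $53.13^\circ$ & $68.21^\circ$ & $77.32^\circ$ & $82.66^\circ$ & $90^\circ$\\
Threshold on $\theta(\sysc)$ & $150^\circ$ & $126.87^\circ$ & $111.79^\circ$ & $102.68^\circ$ & $97.34^\circ$ & $90^\circ$\\
\bottomrule
\end{tabular}
\caption{Stable SISO plants with phase in $[-30^\circ,30^\circ]$.}\label{tab}
\end{table}

A separation of two decades already comes close to the bound. The plant
\[
P(s)=\frac{(3s+1)(3s+100)}{(s+1)(s+100)}
\]
has $\theta_\infty(P)\approx30.67^\circ$, so \eqref{eq:main} gives $\theta(\sysp)<54.1^\circ$. Since $P(0)=1$ and $P(\infty)=9$, Lemma~\ref{lem:two}(ii) gives $\theta(\sysp)\geq\arcsin(4/5)>53.1^\circ$. By Proposition~\ref{prop:conv}, some $\sysc$ with $\theta(\sysc)<127^\circ$ destabilizes this plant, although $\theta_\infty(P)+\theta(\sysc)<158^\circ$.

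\section{Conclusion}\label{sec:con}

In this paper, we have measured the gap between the two singular angles of a stable rational system whose $\hinf$ singular angle is acute. On the scale $\arcosh\sec$, the worst ratio between them equals the order for SISO systems, and lies between $1+\lceil(n-1)/m\rceil$ and $2+(n-1)/m$ for $m\times m$ systems. Time-varying feedback can exploit the entire gap, which fixes the threshold of the small angle theorem for SISO plants described by an order and a phase bound. The underlying chain of disks also yields a gain--phase inequality for sectorial systems that is sharp for every order and every number of channels.

We have not determined $d_{n,m}(\alpha)$ exactly for $m\geq2$ outside cases (a) and (b) of Theorem~\ref{thm:mimo}. In particular, we do not know whether it is always an integer, or whether it can depend on $\alpha$.

\appendix
\section{Appendix}

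\begin{proof}[Proof of Lemma~\ref{lem:minmax}]
For $\gamma\in\mathbb{R}$, define a real quadratic form on $V$ by
\[
q_\gamma(u,y)\coloneqq e^\gamma|u|^2+e^{-\gamma}|y|^2-2\cosh r\,\ip{u}{y}.
\]
Let $v\in V$ be nonzero, with log-gain $g(v)$. By \eqref{eq:cosh} and the hypothesis, $\Gamma(v)\coloneqq\{\gamma:q_\gamma(v)\leq0\}$ is a compact interval containing $g(v)$. We need a point common to all these intervals, and it suffices to show that any two of them meet.

Suppose that some $\gamma$ lies strictly to the right of $\Gamma(v)$ and strictly to the left of $\Gamma(v')$. Then $q_\gamma(v)>0$, $q_\gamma(v')>0$ and $g(v)<\gamma<g(v')$. Replacing $v'$ by $-v'$ if necessary, we may assume that the bilinear form of $q_\gamma$ is nonnegative at $(v,v')$. Then $q_\gamma>0$ on the segment from $v$ to $v'$, which therefore avoids $0$. By continuity the segment contains a point $v''$ with $g(v'')=\gamma$. But then $\gamma\in\Gamma(v'')$, that is, $q_\gamma(v'')\leq0$, a contradiction.
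\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
We first show (i). For $M=P(\jw)$ and all $x$,
\begin{equation}\label{eq:acc}
\rep x^*Mx\geq\cos\alpha\,|x||Mx|\geq\cos\alpha\,|x^*Mx|,
\end{equation}
so $M$ is $\alpha$-sectorial. Choose $\omega$ with $M\neq0$, and $x_1$ with $Mx_1\neq0$. Suppose that $Mx_0=0$ with $x_0\neq0$, and put $x=x_1+ax_0$ with $a\in\mathbb{R}$. The first expression in \eqref{eq:acc} is then affine in $a$, while the second tends to $+\infty$ as $a\to\pm\infty$. This is impossible, so $M$ is nonsingular. By Theorem~\ref{thm:gp}, $P(\jw)$ is nonsingular at every frequency. Lemma~\ref{lem:minmax}, applied to its graph, provides $J_\omega$.

Next we show (ii) and (iii). The response pairs with $|x|=1$ form a compact set on which $g$ and $\psi$ are continuous and $\psi\leq\alpha$. Define
\[
\Phi(\gamma)\coloneqq\max\frac{\cosh(g-\gamma)}{\cos\psi},
\]
where the maximum is over this set. The function $\Phi$ is continuous and tends to $\infty$ as $|\gamma|\to\infty$. Let $\gamma$ be a minimizer, and write $\Phi(\gamma)=\cosh R_*=\sec\theta_*$ with $R_*\geq0$ and $\theta_*\in[0,\pi/2)$. By \eqref{eq:cosh}, the shortest intervals that confine all response pairs are exactly those of the form $J=[\gamma-R_*,\gamma+R_*]$. If every pair attaining the maximum had $g>\gamma$, then by compactness a small increase of $\gamma$ would decrease $\Phi$. The same argument applies with the inequality reversed. Hence there are maximizing pairs $(x_i,y_i)$ with $g_1\leq\gamma\leq g_2$. It remains to identify $\theta_*$.

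Integrating \eqref{eq:conf} over frequency and using Plancherel's theorem, we see that $J$ confines $(u,\sysp u)$ for every $u\in\lt$. By \eqref{eq:gram}, it also confines every two-tone pair. By (C2), $\theta(\sysp)$ and all two-tone angles are at most $\theta_*$.

Choose weights with $w_1e^{2g_1}+w_2e^{2g_2}=e^{2\gamma}$. The two maximizing pairs satisfy \eqref{eq:conf} for $J$ with equality. For them, the three sums in \eqref{eq:gram} therefore equal $1$, $e^{2\gamma}$ and $e^\gamma\cos\theta_*$. Keep $x_i$ and $w_i$ fixed and approximate the two frequencies by distinct positive rationals. Since $P(\jw)$ is continuous on $[0,\infty]$, we obtain two-tone pairs whose angles tend to $\theta_*$.

Let $(u,y)$ be a two-tone pair of period $L$, and let $u_N,y_N$ be its truncations to $[0,NL]$. The difference $\sysp u_N-y_N$ consists of two transients and is bounded in $\lt$ uniformly in $N$, whereas $\|u_N\|_2$ and $\|y_N\|_2$ are proportional to $\sqrt N$. Hence $\theta(u_N,\sysp u_N)\to\theta(u,y)$. It follows that $\theta(\sysp)=\theta_*$ and $R=R_*$, which proves (ii) and the first statement of (iii).

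Finally, an interval that confines two response pairs confines every two-tone pair built from them, by \eqref{eq:conf} and \eqref{eq:gram}. The second statement of (iii) now follows from (C2).
\end{proof}

\end{document}
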